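\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\ISB}{\mathrm{ISB}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\fh}{\hat{f}_{\nu,c}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{A convexity proof of the error bounds for wrapped flat-top kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wrapped flat-top kernels estimate a circular density at a rate that keeps improving with its smoothness. Tsuruta (2026) bounds their mean integrated squared error when the characteristic function of the density decays polynomially, decays exponentially, or has finite support. That proof, like its counterpart on the real line, starts from an exact Fourier formula for the bias and variance. We replace the formula with one application of the convexity of the squared modulus. The resulting inequality holds sample by sample, so it also covers kernels chosen from the data. It requires the Fourier coefficients of the kernel to be non-negative, and we show that these are exactly the kernels for which the stated bias bounds are true. For the remaining kernels, we give the sharp corrected bounds. We also correct the leading constant in the exponential case.
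\end{abstract}

\section{Introduction}

Let $\Theta_1,\dots,\Theta_n$ be independent angles, such as wind directions or the headings of animals, with a common density $f$ on $[0,2\pi)$. A periodic kernel $K$ gives the density estimator
\begin{align*}
\hat f(\theta)=\frac1n\sum_{j=1}^nK(\theta-\Theta_j).
\end{align*}
Write $R(u):=\int_0^{2\pi}u(\theta)^2d\theta$. The integrated squared error and its mean are $\ISE[\hat f]:=R(\hat f-f)$ and $\MISE[\hat f]:=\E[R(\hat f-f)]$. The integrated squared bias and the integrated variance are $\ISB[\hat f]:=R(\E\hat f-f)$ and $\IV[\hat f]:=\E[R(\hat f-\E\hat f)]$.

A kernel of finite order cannot exploit smoothness beyond that order. On the real line, kernels whose Fourier transform equals one near the origin remove this restriction \citep{davis1977,devroye1992,politis1999}. \citet{politis2001} wraps them around the circle and studies the pointwise error. \citet{tsuruta2026} studies the MISE. The main result of that paper, stated in its Theorems 2--5, consists of explicit bounds on the IV, ISB, and MISE. Under three smoothness conditions, they give the rates $n^{-2r/(2r+1)}$, $(\log n)^{1/\alpha}n^{-1}$, and $n^{-1}$.

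The proof there has three steps. It derives an exact Fourier formula for the MISE, of the type due to \citet{watson1963}; it bounds the variance term through $R(K)$; and it bounds the bias term by a tail of the Fourier series of $f$, which is then estimated. The shortest proof we know for general flat-top kernels is that of \citet[Theorem 5]{chacon2007} on the real line, which takes the same steps. \citet[Theorem 8.1]{glad2007} argue similarly for the sinc kernel. For that kernel, every empirical Fourier coefficient is either kept or discarded, and the error splits at once into two parts \citep[Lemma 5]{hjort1999}. The exact formula is used to handle the coefficients that a general kernel keeps only in part.

This study shows that those coefficients need no separate calculation. A partly kept coefficient is a convex combination of a kept and a discarded one, so the splitting for the sinc kernel survives as an inequality. This one inequality gives the bounds on the MISE, ISB, and IV, without the exact formula, the bias--variance decomposition, or $R(K)$. The inequality is the two-point case of Jensen's inequality, and comparison with keeping or discarding a coefficient is familiar from wavelet shrinkage \citep{donoho1994}. The final estimate of the tail is the standard one from the papers above.

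Section \ref{sec:properties} states the main theorem and then explains two necessary corrections to its original formulation. Section \ref{sec:application} applies the sample-wise inequality to smoothing parameter selectors, and Section \ref{sec:conclusion} gives a summary. All proofs are collected in the Appendix.

\section{Properties of wrapped flat-top kernel density estimators}\label{sec:properties}

For a real integrable function $u$ and $t\in\mathbb Z$, let $\phi_t(u):=\int_0^{2\pi}u(\theta)e^{it\theta}d\theta$. The only result we need from Fourier analysis is Parseval's identity,
\begin{align}
R(u)=\frac1{2\pi}\sum_{t\in\mathbb Z}|\phi_t(u)|^2,\label{eq:parseval}
\end{align}
in which one side is finite if and only if the other is \citep[Chapter I]{katznelson2004}. We write $\phi_t:=\phi_t(f)$ and $\hat\phi_t:=n^{-1}\sum_je^{it\Theta_j}$.

\begin{definition}\label{def:kernel}
Let $\nu\ge0$ and $c\ge1$. A taper is a sequence $k_t=k_{-t}\in[-1,1]$ with $k_t=1$ for $|t|\le\nu$ and $k_t=0$ for $|t|>c\nu$. It determines the wrapped flat-top kernel $K_{\nu,c}(\theta):=(2\pi)^{-1}\sum_tk_te^{-it\theta}$ and the estimator
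\begin{align}
\fh(\theta):=\frac1n\sum_{j=1}^nK_{\nu,c}(\theta-\Theta_j)=\frac1{2\pi}\sum_{|t|\le c\nu}k_t\hat\phi_te^{-it\theta}.\label{eq:estimator}
\end{align}
\end{definition}

This includes all the kernels of \citet{tsuruta2026}. There $c$ is an integer, $k_t=1$ for $|t|\le\floor\nu$, $0<|k_t|<1$ for $\floor\nu<|t|<c\floor\nu$, and $k_t=0$ otherwise. The two kernels used in that paper, the wrapped sinc and wrapped trapezoid kernels, have non-negative tapers, although the kernels themselves take negative values.

We use the same three smoothness conditions:
\begin{itemize}
\item[C1)] $C_r(f):=(2\pi)^{-1}\sum_t|t|^{2r}|\phi_t|^2<\infty$ for some $r>0$.
\item[C2)] $I_{\alpha,\tau}(f):=(2\pi)^{-1}\sum_te^{\tau|t|^\alpha}|\phi_t|^2<\infty$ for some $\alpha,\tau>0$.
\item[C3)] $\phi_t=0$ whenever $|t|>T_f$, for some integer $T_f\ge0$.
\end{itemize}
The error is controlled by two sums that do not involve the taper:
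\begin{align*}
S_{c\nu}:=\frac1{2\pi}\sum_{|t|\le c\nu}|\hat\phi_t-\phi_t|^2,\qquad Q_\nu:=\frac1{2\pi}\sum_{|t|>\nu}|\phi_t|^2.
\end{align*}

\begin{theorem}\label{theo:main}
Suppose that the taper is non-negative. For every density $f$ and every sample,
\begin{align}
\ISE[\fh]\le Q_\nu+S_{c\nu}.\label{eq:sample}
\end{align}
Moreover, $\E[S_{c\nu}]\le c\nu/(\pi n)$, and
\begin{align}
\ISB[\fh]\le Q_\nu,\qquad\IV[\fh]\le\frac{c\nu}{\pi n},\qquad\MISE[\fh]\le Q_\nu+\frac{c\nu}{\pi n}.\label{eq:main}
\end{align}
\begin{itemize}
\item[(i)] Under C1), $Q_\nu\le C_r(f)\nu^{-2r}$ for $\nu>0$. If $C_r(f)>0$, the resulting MISE bound is least at $\nu_r:=[2\pi rC_r(f)n/c]^{1/(2r+1)}$, where
\begin{align*}
\MISE[\hat f_{\nu_r,c}]\le\left(1+\frac1{2r}\right)\frac{c\nu_r}{\pi n}=O(n^{-2r/(2r+1)}).
\end{align*}
\item[(ii)] Under C2), $Q_\nu\le I_{\alpha,\tau}(f)e^{-\tau\nu^\alpha}$. At $\nu_*:=(\tau^{-1}\log n)^{1/\alpha}$, the ISB is at most $I_{\alpha,\tau}(f)/n$, and
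\begin{align*}
\MISE[\hat f_{\nu_*,c}]\le\frac{c\tau^{-1/\alpha}(\log n)^{1/\alpha}}{\pi n}+\frac{I_{\alpha,\tau}(f)}n.
\end{align*}
\item[(iii)] Under C3), $Q_\nu=0$ for $\nu\ge T_f$. For these $\nu$, the ISB vanishes and $\MISE[\fh]\le c\nu/(\pi n)$, a bound that is least at $\nu=T_f$.
\end{itemize}
\end{theorem}

\begin{remark}
The IV bound and parts (i)--(iii) correspond to Theorems 2--5 of \citet{tsuruta2026}, in that order. If $C_r(f)=0$, then $f$ is uniform, and part (iii) applies with $\nu_r=T_f=0$. The cardioid density satisfies C3) with $T_f=1$. The wrapped Cauchy and wrapped normal densities have $|\phi_t|=\rho^{|t|^\alpha}$ with $\alpha=1$ and $\alpha=2$, respectively, and satisfy C2) for $0<\tau<-2\log\rho$.
\end{remark}

Theorem \ref{theo:main} departs from the original formulation in two respects. The next two theorems, which play no part in its proof, show that both changes are forced. First, the original definition permits negative values of $k_t$.

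\begin{theorem}\label{theo:signed}
For an arbitrary taper, put $A:=\max_t(1-k_t)^2\in[1,4]$. Then \eqref{eq:main} holds with $AQ_\nu$ in place of $Q_\nu$. In particular, for $\nu>0$,
\begin{align}
\ISB[\fh]\le A\,C_r(f)\nu^{-2r}\quad\text{and}\quad\ISB[\fh]\le A\,I_{\alpha,\tau}(f)e^{-\tau\nu^\alpha}\label{eq:signed}
\end{align}
under C1) and C2), respectively. For each kernel with $\nu>0$, the factor $A$ is the smallest for which the first inequality holds for all $f$ and $r$. It is also the smallest for which the second holds for all $f$, $\alpha$, and $\tau$.
\end{theorem}

\begin{remark}
\citet[Theorems 3 and 4]{tsuruta2026} states \eqref{eq:signed} without the factor $A$. Since $A=1$ if and only if the taper is non-negative, Theorem \ref{theo:main} covers every kernel for which those bias bounds are true. For the other kernels, Theorem \ref{theo:signed} preserves the IV bound, all three rates, the leading term in part (ii), and the whole of part (iii).
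\end{remark}

Second, \citet[Theorem 4]{tsuruta2026} has $\tau^{-1}$ in the leading term where part (ii) has $\tau^{-1/\alpha}$. The latter factor agrees with the bound for the sinc kernel on the real line in \citet[Theorem 9]{hjort1999}, and it cannot be reduced by any choice of $\nu$.

\begin{theorem}\label{theo:constant}
Let $\alpha,\tau>0$ and $0<\gamma<1$, and let $c\ge1$ be an integer. Take $k_t=1$ for $|t|\le\floor\nu$, $k_t=\gamma$ for $\floor\nu<|t|<c\floor\nu$, and $k_t=0$ otherwise. Then some density satisfying C2) has
\begin{align*}
\liminf_{n\to\infty}\frac{\pi n}{(\log n)^{1/\alpha}}\inf_{\nu\ge0}\MISE[\fh]\ge\gamma^2c\tau^{-1/\alpha}.
\end{align*}
\end{theorem}

\begin{remark}
If $\tau^{-1}\ge\tau^{-1/\alpha}$, the original MISE bound follows from part (ii) and Theorem \ref{theo:signed}. Otherwise, Theorem \ref{theo:constant} with $\gamma$ close to one gives a counterexample to it.
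\end{remark}

\section{Application}\label{sec:application}

In practice, $\nu$ is selected from the data, for example by least squares cross-validation. The exact MISE formula then ceases to apply, because $k_t$ and $\hat\phi_t$ are dependent. Inequality \eqref{eq:sample} is unaffected.

\begin{theorem}\label{theo:selector}
Fix $c\ge1$ and $0\le\nu\le B$. Let the smoothing parameter $\hat\nu\in[\nu,B]$ and a corresponding non-negative taper be any measurable functions of the sample. Then
\begin{align*}
\MISE[\hat f_{\hat\nu,c}]\le Q_\nu+\frac{cB}{\pi n}.
\end{align*}
\end{theorem}

Thus, under C3), every selector confined to a fixed interval $[T_f,B]$ gives a $\sqrt n$-consistent estimator. Under C1) or C2), every selector confined to $[\nu_r,\lambda\nu_r]$ or $[\nu_*,\lambda\nu_*]$, with $\lambda\ge1$ fixed, retains the rate in Theorem \ref{theo:main}. These intervals depend on $f$, so the result does not establish adaptation to unknown smoothness.

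\section{Conclusion}\label{sec:conclusion}

The error bounds for wrapped flat-top kernel density estimators follow from convexity, Parseval's identity, and the variance of a sample mean. The earlier proofs were already short. The simplification here is to remove their main computation, the exact MISE formula, and to obtain the three bounds from a single inequality that also permits data-dependent kernels. The argument covers exactly the kernels for which the original bias bounds hold. We return to the classical bias--variance calculation only for the two corrections, Theorems \ref{theo:signed} and \ref{theo:constant}.

\begin{appendices}
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{theo:main}]
For $z,a\in\mathbb C$, the number $k_tz-a$ is a convex combination of $-a$ and $z-a$. Hence
\begin{align}
|k_tz-a|^2\le(1-k_t)|a|^2+k_t|z-a|^2\le\mathbf 1_{\{|t|>\nu\}}|a|^2+\mathbf 1_{\{|t|\le c\nu\}}|z-a|^2.\label{eq:convex}
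\end{align}
By \eqref{eq:estimator}, the $t$th Fourier coefficients of $\fh-f$, $\E\fh-f$, and $\fh-\E\fh$ equal $k_tz-a$ with $(z,a)=(\hat\phi_t,\phi_t)$, $(\phi_t,\phi_t)$, and $(\hat\phi_t-\phi_t,0)$, respectively. Summing \eqref{eq:convex} over $t$ and using \eqref{eq:parseval} gives
\begin{align*}
R(\fh-f)\le Q_\nu+S_{c\nu},\qquad R(\E\fh-f)\le Q_\nu,\qquad R(\fh-\E\fh)\le S_{c\nu}.
\end{align*}
Each $\hat\phi_t$ averages $n$ independent variables of modulus one and mean $\phi_t$, so $\E|\hat\phi_t-\phi_t|^2\le1/n$. The term $t=0$ of $S_{c\nu}$ vanishes, and there are at most $2c\nu$ others. Therefore $\E[S_{c\nu}]\le c\nu/(\pi n)$. This proves \eqref{eq:sample} and \eqref{eq:main}.

For $|t|>\nu$, the factors $(|t|/\nu)^{2r}$ and $e^{\tau(|t|^\alpha-\nu^\alpha)}$ exceed one. Inserting either into the sum $Q_\nu$ gives the bound on $Q_\nu$ in (i) or (ii). In (iii), every term of $Q_\nu$ is zero. Finally, the convex function $C_r(f)\nu^{-2r}+c\nu/(\pi n)$ is stationary when $C_r(f)\nu^{-2r}=c\nu/(2\pi rn)$, that is, at $\nu_r$; and $e^{-\tau\nu_*^\alpha}=1/n$.
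\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:signed}]
Since $\fh(\theta)-\E\fh(\theta)$ has mean zero, $\MISE=\ISB+\IV$. Applying \eqref{eq:parseval} to the coefficients listed in the preceding proof, with $\E|\hat\phi_t-\phi_t|^2=(1-|\phi_t|^2)/n$, gives the classical identities
\begin{align}
\ISB[\fh]=\frac1{2\pi}\sum_{|t|>\nu}(1-k_t)^2|\phi_t|^2,\qquad
\IV[\fh]=\frac1{2\pi n}\sum_{0<|t|\le c\nu}k_t^2(1-|\phi_t|^2).\label{eq:exact}
\end{align}
These are at most $AQ_\nu$ and $c\nu/(\pi n)$. The bounds on $Q_\nu$ do not involve the taper, so \eqref{eq:signed} follows.

For sharpness, choose an integer $s\ge1$ with $(1-k_s)^2=A$, and let $f(\theta)=(1+\cos s\theta)/(2\pi)$. Its non-zero coefficients are $\phi_0=1$ and $\phi_{\pm s}=1/2$. Thus $\ISB[\fh]=A/(4\pi)$, whereas
\begin{align*}
C_r(f)\nu^{-2r}=\frac{(s/\nu)^{2r}}{4\pi},\qquad
I_{\alpha,\tau}(f)e^{-\tau\nu^\alpha}=\frac{e^{\tau(s^\alpha-\nu^\alpha)}+2e^{-\tau\nu^\alpha}}{4\pi}.
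\end{align*}
The first expression tends to $1/(4\pi)$ as $r\to0$. The second has the same limit when we let $\alpha\to0$ and then $\tau\to\infty$. Hence no factor smaller than $A$ is valid in either inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:constant}]
Let
\begin{align*}
f(\theta)=\frac1{2\pi}\Bigl(1+2\sum_{t\ge1}\phi_t\cos t\theta\Bigr),\qquad\phi_t=\frac{e^{-\tau t^\alpha/2}}{4t^2}\quad(t\ge1).
\end{align*}
This is a density because $2\sum_{t\ge1}\phi_t\le\pi^2/12<1$. It satisfies C2) because $e^{\tau t^\alpha}\phi_t^2=1/(16t^4)$. Fix $\delta\in(0,1)$, take any $\nu\ge0$, and put $m=\floor\nu$.

If $m+1\le\delta\nu_*$, we keep only $t=\pm(m+1)$ in the first sum of \eqref{eq:exact}. Since $k_{m+1}\in\{0,\gamma\}$,
\begin{align*}
\ISB[\fh]\ge\frac{(1-\gamma)^2\phi_{m+1}^2}{\pi}\ge\frac{(1-\gamma)^2n^{-\delta^\alpha}}{16\pi\nu_*^4}.
\end{align*}
The last expression does not depend on $\nu$, and it exceeds $c\nu_*/(\pi n)$ for all large $n$ because $\delta^\alpha<1$.

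If $m+1>\delta\nu_*$, we use $k_t\ge\gamma$ for $|t|<cm$ and $\sum_{t\ge1}\phi_t^2<1$ in the second sum of \eqref{eq:exact}. This gives
\begin{align*}
\IV[\fh]\ge\frac{\gamma^2}{\pi n}\sum_{1\le t<cm}(1-\phi_t^2)\ge\frac{\gamma^2(cm-2)}{\pi n}\ge\frac{\gamma^2(c\delta\nu_*-c-2)}{\pi n}.
\end{align*}
The lower limit in the theorem is therefore at least $\delta\gamma^2c\tau^{-1/\alpha}$. Letting $\delta\to1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:selector}]
For each sample, \eqref{eq:sample} gives $\ISE[\hat f_{\hat\nu,c}]\le Q_{\hat\nu}+S_{c\hat\nu}\le Q_\nu+S_{cB}$. Take expectations and use $\E[S_{cB}]\le cB/(\pi n)$.
\end{proof}
\end{appendices}

\end{document}
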